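# Explaining Discriminating Tournament Solutions with Subquadratic Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal support explains a tournament winner by a set of comparisons that guarantees its victory. The top cycle and the uncovered set have small supports, but select every candidate in almost all tournaments. The Copeland rule almost always selects one candidate, but needs nearly all comparisons to explain it. We study how compact explanations can be for solutions that discriminate among $m$ candidates.

We construct a neutral solution that equals the Copeland rule on almost all tournaments and gives every winner of every tournament a support of size $\tilde O(m^{3/2})$. More generally, among Condorcet-consistent solutions that almost always choose within the $K$ highest scorers, the optimal worst-case support size is $m+m^{3/2}/K$ up to polylogarithmic factors.

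We then consider certifying the whole outcome. We give a neutral refinement of the uncovered set that, in almost all tournaments, has a single winner and can prove this from the results of $O(\sqrt m\log m)$ candidates, hence from $O(m^{3/2}\log m)$ comparisons. Conversely, in almost all tournaments, any neutral solution needs the results of $m^{1/2-o(1)}$ candidates, and $m^{5/4-o(1)}$ comparisons, to certify an outcome other than a complete tie.

## 1 Introduction

A tournament records who wins each pairwise contest among a set of candidates, and a tournament solution turns this record into a set of winners. Participants who are asked to accept the result may want a justification shorter than the full table. Contet, Grandi and Mengin (2025) proposed *minimal supports* for this purpose: inclusion-minimal sets of comparisons that make a candidate win however the other contests turn out.

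Their results for unweighted tournaments show a sharp contrast. A member of the top cycle or of the uncovered set is explained by $m-1$ comparisons. However, these solutions eliminate nobody in almost all large tournaments (Fey 2008). The Copeland rule almost always names a single winner, but its smallest supports then contain a $1-o(1)$ fraction of all comparisons.

This raises a design question that the study of individual rules cannot settle. *Must a solution that treats candidates equally, and actually discriminates among them, disclose nearly the whole tournament to justify its choice?* Equal treatment matters here, since a fixed knockout bracket certifies its single winner with $m-1$ matches.

We show that the answer is no, and we bound how much can be saved. We treat two requests for an explanation: "Why does $w$ win?" and "Why is this the set of winners?". For the first, we determine the trade-off between support size and selectivity for solutions that follow the scores. For the second, we give a construction and a lower bound that holds for every neutral solution.

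| Solution | What is explained | Lower bound | Upper bound |
|---|---|---|---|
| Top cycle, uncovered set (known) | a winner | $m-1$ | $m-1$ |
| Copeland (known) | a winner, almost always | $(1-o(1))\binom m2$ | $\binom m2$ |
| Best Condorcet-consistent $K$-selective | a winner, worst case | $\tilde\Omega(m+m^{3/2}/K)$ | $\tilde O(m+m^{3/2}/K)$ |
| Best neutral decisive | the outcome, almost always | $m^{5/4-o(1)}$ | $O(m^{3/2}\log m)$ |
| The same, counting records | the outcome, almost always | $m^{1/2-o(1)}$ | $O(\sqrt m\log m)$ |

*Table 1: Sizes of explanations. Tildes hide polylogarithmic factors. The first four rows count comparisons. The last counts candidates whose complete results are disclosed.*

Section 2 fixes notation and Section 3 defines the terms in Table 1. Section 4 contains the four theorems. Section 5 describes the explanations that the constructions produce.

### 1.1 Related Work

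The closest work is that of Contet, Grandi and Mengin (2025), together with its counterpart for losing candidates (Contet, Grandi and Mengin 2026). Both analyze six fixed solutions using the partial tournaments of Aziz et al. (2015). Maiti and Dey (2024) study the number of queries needed to compute standard solutions. A separate literature counts winners in random tournaments (Fey 2008; Scott and Fey 2012; Malinovsky and Moon 2024). We know of no published work that optimizes support size over discriminating solutions.

Our first construction adapts the idea that majority can be approximated by a random disjunction of conjunctions of square-root length (Talagrand 1996; O'Donnell and Wimmer 2007). It identifies candidates by their results against a few reference candidates, as Babai, Erdős and Selkow (1980) do for graphs. Our second construction combines the shape of the maximin supports of Contet et al. with the domination problem studied by Erdős (1963).

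Proving a lower bound by packing two contradictory certificates goes back to Yao (1991) and Hajnal (1991). Sun and Wang (2026) recently used packing to prove an $\Omega(m^{3/2})$ randomized query bound for monotone graph properties. These are worst-case results that rely on monotonicity. We assume no monotonicity and work on typical inputs, where two certificates may have to overlap.

## 2 Preliminaries

Let $\mathcal C$ be a set of $m$ candidates and let $N=\binom m2$. A *partial tournament* $\mathcal X$ is an asymmetric relation on $\mathcal C$, and $|\mathcal X|$ is its number of edges. A *tournament* $G$ has an edge on every pair. The *score* $\sigma(c)$ is the number of wins of $c$. The *record* of $c$ consists of all $m-1$ edges at $c$. We write $G[D]$ for the subtournament on $D$.

A *tournament solution* $S$ assigns a nonempty set $S(G)\subseteq\mathcal C$ to each tournament. It is *neutral* if it commutes with renaming candidates. It is *Condorcet-consistent* if a candidate who beats all others is the only winner.

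The Copeland rule $\mathrm{CO}$ selects the candidates of maximum score. The uncovered set $\mathrm{UC}$ selects those who reach everybody by a path of length at most two. We have $\mathrm{CO}\subseteq\mathrm{UC}$, and every refinement of $\mathrm{UC}$ is Condorcet-consistent.

A *support* for $w\in S(G)$ is a partial tournament $\mathcal X\subseteq G$ such that $w$ wins in all its completions. A support of least size is a *smallest minimal support* (SMS).

"Almost all" means a fraction tending to one as $m\to\infty$. Logarithms are natural, and $m$ is assumed large in all estimates. Put
$$p(t)=\Pr[\mathrm{Bin}(m-1,\tfrac12)\ge t],\qquad \eta=\sqrt{\tfrac{\log m}{m}},\qquad \Delta=\Big\lceil\tfrac{\sqrt m}{\log m}\Big\rceil .$$
By Hoeffding's inequality, $p(m/2+m\eta)\le m^{-2}$, and a score lies outside $m/2\pm2m\eta$ with probability at most $m^{-7}$.

**Lemma 1.** *Given a uniformly random tournament, let $N_t$ count the candidates of score at least $t$.*

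*(a) For $t\le m/2+2m\eta$, we have $p(t)-p(t+1)=O(\eta)\,p(t+1)$.*

*(b) All members of a fixed set $D$ have score below $t$ with probability at most $(1-p(t))^{|D|}$. Moreover, $\operatorname{Var}N_t\le\mathbb E N_t$.*

*(c) With probability $1-o(1)$, one score exceeds all others by at least $\Delta$.*

*(d) If $\log^2m\le K\le\sqrt m$, there is a $t$ such that $N_t\ge K/3$ and $N_{t-\Delta}\le K$ with probability $1-o(1)$.*

## 3 Discriminating Solutions and Their Explanations

### 3.1 Selectivity

The *rank* of $c$ is the number of candidates whose score is at least $\sigma(c)$.

**Definition 1.** Given $K=K(m)$ with $1\le K\le m$, a solution is *$K$-selective* if, in almost all tournaments, every winner has rank at most $K$. It is *decisive* if it has a single winner in almost all tournaments.

By Lemma 1(c), the 1-selective solutions are those that equal $\mathrm{CO}$ on almost all tournaments.

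### 3.2 Supports for the Outcome

A support for $w$ leaves open who else wins. The next notion certifies every winner and every loser at once.

**Definition 2.** Given a solution $S$ and a tournament $G$, an *outcome support* is a partial tournament $\mathcal X\subseteq G$ such that $S(G')=S(G)$ for every completion $G'$ of $\mathcal X$.

**Example 1.** On three candidates, the edges $(a,b)$ and $(b,c)$ form a Copeland support for $a$. They do not form an outcome support, since the last edge decides between $\{a\}$ and $\{a,b,c\}$.

**Example 2.** The $m-1$ matches of a fixed knockout bracket form an outcome support for a solution that is not neutral. A Hamiltonian cycle is an outcome support of size $m$ for the top cycle, certifying a complete tie.

## 4 Bounding the Size of Supports

We first treat supports for a winner and then supports for the outcome. Proofs not given here are in the Appendix.

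### 4.1 Selective Solutions with Small Supports

**Theorem 2.** *Given $K=K(m)$ with $1\le K\le m$, there is a neutral $K$-selective solution $S_K$ such that, for every tournament $G$:*

- *$\mathrm{CO}(G)\subseteq S_K(G)\subseteq\mathrm{UC}(G)$;*
- *every $w\in S_K(G)$ has a support of size $O\big((m+m^{3/2}/K)\log^5m\big)$.*

*For each $m$, the solution is specified by a table of polynomial size. Given this table, such a support can be computed in polynomial time for any Copeland winner.*

If a Copeland winner has $\ell$ defeats, its supports must display $\ell$ defeats for every rival. We replace these by a test that needs only about $\sqrt m$ defeats per rival.

Put $\varepsilon=\Delta/m$, $M=m^4$ and $T=\lceil10\varepsilon^{-1}\log^2m\rceil=O(\sqrt m\log^3m)$. For each integer $\ell\in[m/4,m/2]$, draw a network $\Gamma_\ell$ with layers $0,\dots,T$ of $M$ nodes each. All choices are independent:

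- each node outside layer 0 gets a uniform label in $[m]$;
- each arc from a layer to the next is present with probability $\beta/M$, where $\beta=(1+\varepsilon)m/\ell\le5$.

A set $B\subseteq[m]$ *passes* $\Gamma_\ell$ if some path from layer 0 to layer $T$ has all its labels in $B$.

**Lemma 3.** *With probability $1-o(1)$, for every $\ell$, all sets of size at least $\ell$ pass $\Gamma_\ell$. A fixed set of size at most $\ell-\Delta$ passes $\Gamma_\ell$ with probability at most $m^{4-10\log m}$.*

*Proof.* Fix $B$ with $|B|\ge\ell$. Call a node *live* if it is reachable from layer 0 using only labels in $B$. Let $x=\varepsilon/10$. Given at least $xM$ live nodes in one layer, the nodes of the next are independently live with probability at least
$$\frac\ell m(1-e^{-\beta x})\ge(1+\varepsilon)\,x\,(1-\beta x/2)\ge(1+\varepsilon/2)\,x.$$
By Hoeffding's inequality, fewer than $xM$ are live with probability at most $\exp(-\varepsilon^4M/200)=\exp(-\Omega(m^2/\log^4m))$. A union bound over $B$, $\ell$ and the layers gives the first claim.

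If $|B|\le\ell-\Delta$, the expected number of paths with labels in $B$ is
$$M(\beta|B|/m)^T\le M\big((1+\varepsilon)(1-2\varepsilon)\big)^T\le Me^{-\varepsilon T}\le m^{4-10\log m}.\qquad\square$$

The test refers to numbered candidates. To preserve neutrality, we obtain the numbers from the tournament itself.

*Proof of Theorem 2.* A solution selective for one value of $K$ is selective for all larger values. It therefore suffices to treat $K=1$, with size $O(m^{3/2}\log^3m)$, and $30\log^2m\le K\le\sqrt m$. In the first case let $Q=[m]$. In the second, put each number into $Q$ independently with probability $30\log^2m/K$. The table consists of $Q$ and the networks. For bounded $m$, use $\mathrm{UC}$.

*The solution.* Let $r=\lceil8\log m\rceil$. A list of $r$ distinct candidates is *separating* if no two remaining candidates have the same results against all its members. Such a list numbers all candidates: its members come first, and the rest follow in lexicographic order of these results.

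Two candidates are *near-clones* if they have the same results against at least $3m/4$ others. A *witness* for $w$ is any of the following:

1. the records of two near-clones;
2. the record of $w$, showing fewer than $m/4$ defeats;
3. the record of $w$, showing $\ell\in[m/4,m/2]$ defeats, the records of a separating list, and, for each candidate $u$ with number in $Q$, at most $T$ defeats of $u$ by candidates whose numbers form a set passing $\Gamma_\ell$.

Let $S_K(G)$ consist of the members of $\mathrm{UC}(G)$ that have a witness in $G$. This definition is neutral. A witness, together with a tree of depth at most two rooted at $w$, is a support. Its size is $O(m\log m+|Q|T)$.

*Copeland winners are selected.* Assume the first conclusion of Lemma 3, and let $w\in\mathrm{CO}(G)$ have $\ell\le m/2$ defeats. We may assume that $\ell\ge m/4$ and that there are no near-clones.

Say that a candidate *resolves* a pair if it belongs to the pair or has different results against its two members. Each pair is resolved by more than $m/4$ candidates. We can thus repeatedly choose a candidate that resolves a quarter of the unresolved pairs. As $m^2(3/4)^r<1$, this yields a separating list, after padding if needed.

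Every candidate has at least $\ell$ defeats, so a witness of type 3 exists. Its paths can be found by graph search.

*Selectivity.* Almost all tournaments have no witness of type 1 or 2 and satisfy the relevant one of Lemma 1(c) and (d). Fix such a $G$. It has a set of *strong* candidates, each scoring at least $\Delta$ more than every candidate of rank above $K$. There is one strong candidate in the first case, and there are at least $K/3$ in the second.

Fix a separating list and a candidate $w$ of rank above $K$ with $\ell$ defeats. The set $Q$ misses all strong candidates with probability at most $m^{-10\log m}$. Each strong candidate has at most $\ell-\Delta$ defeats, so Lemma 3 applies to it. By a union bound over the at most $m^r$ lists, the choices of $w$ and the strong candidates, $G$ has a winner of rank above $K$ with probability $o(1)$ over the table.

Averaging over $G$ and applying Markov's inequality, we can fix a table for which this happens in an $o(1)$ fraction of tournaments, the first conclusion of Lemma 3 holds, and $|Q|\le\min(m,60m\log^2m/K)$. $\square$

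In particular, supports of nearly linear size are enough to narrow almost every tournament to at most $\sqrt m$ top scorers.

### 4.2 A Matching Lower Bound

The trade-off of Theorem 2 is optimal up to polylogarithmic factors, even without neutrality.

**Theorem 4.** *There is a constant $c>0$ with the following property. Given $K\le\sqrt m/\log^2m$ and a $K$-selective solution $S$, for all large $m$ there is a tournament in which every support of every winner has size greater than $c\,m^{3/2}/(K\sqrt{\log m})$.*

*Proof.* Suppose that every tournament has a winner with a support of size at most $s=c\,m^{3/2}/(K\sqrt{\log m})$. Fix such a winner and support for each tournament. We lower the top scores of a random tournament and show that the support chosen for the result is likely to be valid in the original.

By Lemma 1(a), choose $\theta$ such that $p=p(\theta)$ satisfies $\lambda:=mp\in[20K,21K]$. Call a candidate *high* if its score is at least $\theta$. Let $\mathcal L$ be the set of tournaments without high candidates. By Lemma 1(b), $|\mathcal L|\le2^N(1-p)^m$.

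To *rescore* $u$, draw $x\sim\mathrm{Bin}(m-1,\frac12)$ and bring the score of $u$ to $x$ by reversing a uniformly random set of its wins, or of its defeats, of the required size. The transition matrix $R_u$ of this operation is symmetric, because for $y<x$,
$$\binom{m-1}{x}\Big/\binom{m-1-y}{x-y}=\binom{m-1}{y}\Big/\binom{x}{x-y}.$$

Consider two experiments, each producing a set $W=\{u_1<\dots<u_J\}$ and tournaments $G_0,\dots,G_J$.

- *Down.* Draw $G_0$ uniformly and let $W$ be its set of high candidates. Rescore $u_1,\dots,u_J$ in turn, conditioning each draw on $x<\theta$.
- *Up.* Draw $G_J$ uniformly from $\mathcal L$. Independently put each candidate in $W$ with probability $p$. Rescore $u_J,\dots,u_1$ in turn, conditioning each draw on $x\ge\theta$.

In Down, each $u_i$ is still high at its turn, because lowering one score only raises the others. An outcome of Down therefore has probability
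$$2^{-N}(1-p)^{-J}\prod_iR_{u_i}(G_{i-1},G_i).$$
If $G_J\in\mathcal L$, the same outcome has probability $|\mathcal L|^{-1}(1-p)^{m-J}\prod_iR_{u_i}(G_i,G_{i-1})$ in Up, which is at least as large.

Call an outcome *ordinary* if $K\le J\le2\lambda$, $G_J\in\mathcal L$, and all scores in $G_J$ are at least $m/2-2m\eta$.

*Down is ordinary with probability at least $4/5-o(1)$.* By Chebyshev's inequality, $|J-\lambda|\le\lambda/2$ with probability at least $1-4/\lambda\ge4/5$. Except with probability $o(1)$, all initial scores and all draws lie within $m/2\pm2m\eta$, which gives the last condition.

It remains to check that $G_J\in\mathcal L$. Fix $G_0$ with $J\le2\lambda$ and all scores in this range. Each step reverses any given win of the rescored candidate with conditional probability $O(\eta)$. So a candidate of initial score $\theta-i$ becomes high with probability at most $(O(\lambda\eta))^i$. By Lemma 1(a), the expected number of such candidates is $O(\lambda\eta)e^{O(i\eta)}$. Since $\lambda\eta=o(1)$, the sum over $i\ge1$ is $o(1)$.

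A member of $W$ ends high only if its draw is at least $\theta-2\lambda$, which has probability $O(p)$. These events contribute $O(\lambda p)=o(1)$.

*The support survives in Up.* Let $w$ and $\mathcal X$ be the winner and support fixed for $G_J$. They are independent of $W$, so $\Pr[w\in W]=p$.

An edge of $\mathcal X$ can first be reversed only when its loser is rescored. Suppose that $J\le2\lambda$ and all scores of $G_J$ are at least $m/2-2m\eta$. Then that step raises the score by $O(m\eta)$ in expectation, and it chooses among at least $m/3$ defeats. It reverses the edge with probability $O(\eta)$. Hence the outcome is ordinary and has $\mathcal X\not\subseteq G_0$ with probability $O(sp\eta)=O(c)$. This is at most $1/10$ for small $c$.

Both bounds transfer to ordinary outcomes of Down. So, with probability at least $7/10-o(1)$, the uniform tournament $G_0$ contains $\mathcal X$, has at least $K$ high candidates, and $w$ is not among them. Then $w\in S(G_0)$ has rank above $K$, a contradiction. $\square$

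**Corollary 5.** *Given $K=K(m)$ with $1\le K\le m$, the least worst-case SMS size of a Condorcet-consistent $K$-selective solution is $m+m^{3/2}/K$ up to polylogarithmic factors, whether or not neutrality is required.*

*Proof.* A support for $w$ must contain a defeat of every other candidate, as that candidate could otherwise beat everybody. This gives the bound $m-1$, which suffices for $K>\sqrt m/\log^2m$. Theorems 2 and 4 give the rest. $\square$

### 4.3 Certifying a Single Winner

The supports of $S_1$ need not prove that the winner is alone. We now define an explicit solution for which uniqueness can also be certified.

Let $k=\max(1,\lfloor\log_2(\sqrt m/\log m)\rfloor)$. A *panel* is a set $A$ of $k$ candidates. Its *conquerors* $D(A)$ are the candidates who beat every member of $A$. Its *value* $v(A)$ is the highest score of a conqueror, or $-1$ if there is none.

**Definition 3.** If a single panel $A$ has minimum value and $D(A)\ne\emptyset$, the *panel rule* $\mathrm{PA}$ selects $\mathrm{CO}(G[D(A)])$. Otherwise it selects $\mathrm{CO}(G)$.

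**Lemma 6.** *In almost all tournaments, a single panel $A$ has minimum value, $D(A)$ is nonempty, and $G[D(A)]$ has a single Copeland winner. Moreover, only $O(\sqrt m\log m)$ candidates belong to $D(A)$ or have score above $v(A)$.*

**Theorem 7.** *The panel rule is a neutral and decisive refinement of the uncovered set. In almost all tournaments it has an outcome support consisting of $O(\sqrt m\log m)$ records, and thus of $O(m^{3/2}\log m)$ edges.*

*Proof.* Neutrality is immediate. A Copeland winner $w$ of $G[D(A)]$ reaches the rest of $D(A)$ within two steps and beats all of $A$. Every other candidate loses to a member of $A$. Hence $w\in\mathrm{UC}(G)$.

Let $G$ satisfy Lemma 6. Disclose the records of $A$, of $D(A)$, and of all candidates of score above $v(A)$. These fix $D(A)$, $v(A)$ and $G[D(A)]$ in every completion. Every other panel has a conqueror of score above $v(A)$, and that conqueror's record is disclosed. So $A$ is the only panel of minimum value in every completion, and the outcome is the same single candidate. $\square$

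### 4.4 A Lower Bound for All Neutral Solutions

Example 2 gave outcome supports of linear size, by giving up either neutrality or discrimination. One of the two must be given up.

**Theorem 8.** *Given a neutral solution $S$, a constant $\gamma>0$ and a function $r=o(\sqrt{m/\log m})$, almost all tournaments $G$ satisfy $S(G)=\mathcal C$ or both of the following:*

*(a) no set of $r$ records is an outcome support;*

*(b) every outcome support has more than $m^{5/4-\gamma}$ edges.*

*Proof sketch.* Take two tournaments with small outcome supports. We rename the candidates of one so that the supports have a common completion although the outcomes differ. The candidates of high degree in each support are matched to random candidates of the other. An entropy argument lets us choose the two tournaments so that they agree where these parts of the supports meet. The other candidates are matched greedily and then by the local lemma. The full proof is in Appendix B.2. $\square$

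Part (a) matches Theorem 7 up to a polylogarithmic factor. Part (b) leaves a gap between the exponents $5/4$ and $3/2$, which we have not closed.

## 5 The Resulting Explanations

Under $S_K$, once the table is published, a typical explanation reads as follows.

> $w$ is a winner because:
> - it reaches every rival within two steps and has $\ell$ defeats;
> - the results of these reference candidates number the field;
> - each candidate on the audit list lost to everybody along a path of the network for $\ell$.

This can be checked in polynomial time. It proves victory under $S_K$, so $S_K$ must be the rule adopted in advance. It does not prove victory under the Copeland rule.

Under the panel rule, no table is needed.

> $w$ is the only winner because:
> - every conqueror of panel $A$ has score at most $v$;
> - every other panel is conquered by one of these candidates, whose scores exceed $v$;
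> - in the contests among the conquerors of $A$, only $w$ has the most wins.

The second item can be checked in time $m^{O(\log m)}$ by enumerating the panels.

## 6 Conclusions

A neutral solution can discriminate as sharply as the Copeland rule while disclosing a vanishing fraction of the tournament. For Condorcet-consistent solutions that follow the scores, the optimal support size is $m+m^{3/2}/K$ up to polylogarithmic factors. Certifying a typical outcome of the best neutral decisive solution takes $m^{1/2+o(1)}$ records.

Several questions remain. We conjecture that the exponent in Theorem 8(b) can be raised to $3/2$. We do not know the least SMS size of neutral decisive solutions that may ignore the scores. We also do not claim that our solutions are monotonic, and our notions of discrimination refer to the uniform distribution. Adding further axioms, or treating other distributions, would be natural next steps.

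# Appendix

## A Proofs for Section 2

*Proof of Lemma 1.* (a) The ratio of the binomial probabilities at $x+1$ and $x$ is $(m-1-x)/(x+1)$. This is at least $1-O(\eta)$ for $0\le x\le m/2+3m\eta$. So each of the $\lfloor1/\eta\rfloor$ values following $t$ has at least a constant multiple of the probability of $t$.

(b) Huber (1963) proved that, when matches are independent, $\Pr[\sigma(c)<t_c\text{ for all }c]\le\prod_c\Pr[\sigma(c)<t_c]$ for any thresholds $t_c$. This gives the first claim. The case $|D|=2$ shows that the indicators summing to $N_t$ have nonpositive covariances.

(c) Let $\omega=(\log m)^{1/8}$. By (a), choose $t$ with $mp(t)\sim\omega$. By (b), $N_t\ge1$ with probability $1-o(1)$. Since $\Delta\eta=o(1)$, each score value at least $t-\Delta$ has probability $O(\eta p(t))$. Two scores are independent given the match between the two candidates. So the expected number of pairs with $\sigma(u)\ge t$ and $|\sigma(u)-\sigma(u')|\le\Delta$ is $O(\omega^2\Delta\eta)=o(1)$.

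(d) Choose $t$ with $mp(t)\sim K/2$. Then also $mp(t-\Delta)\sim K/2$, and Chebyshev's inequality applies to both counts. $\square$

## B Proofs for Section 4

### B.1 Proofs for Section 4.3

*Proof of Lemma 6.* Let $q=2^{-k}=\Theta(\log m/\sqrt m)$ and $P=\binom mk$, so that $\log P=\Theta(\log^2m)$. Let $\zeta$ be the supremum, over $n\ge\sqrt m$, of the probability that a uniform tournament on $n$ candidates has several Copeland winners. By Lemma 1(c), $\omega=\min(\log m,\zeta^{-1/2})$ tends to infinity.

Let $\theta$ be the least integer with $Pe^{-mq\,p(\theta)}\ge\omega$. Put $p=p(\theta)$ and $\mu=mqp$. By Lemma 1(a),
$$Pe^{-\mu}\sim\omega,\qquad \mu\le k\log m,\qquad p=\Theta(\log m/\sqrt m).$$
Let $\theta_0$ be the largest integer with $p(\theta_0)\ge2p$. Then $p(\theta_0)\le3p$ and $\theta-\theta_0\le m\eta$. Call a panel *low* if its value is below $\theta$.

*Regularity.* For panels $A,B$ with $|A\cap B|=j$, consider these conditions:

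- $|D(A)|$ is within $m^{1/3}$ of $mq$;
- $|D(A)\cap D(B)|\le mq2^{j-k}+m^{1/3}$;
- all scores in $G[D(A)]$ are within $m^{1/3}$ of $|D(A)|/2$.

By Chernoff bounds, each fails with probability $\exp(-\Omega(m^{1/7}))$. This is smaller than any fixed power of $1/P$, so these failures are absorbed in the error terms below.

*One panel.* Condition on the edges meeting $A$ and on $G[D(A)]$, subject to regularity. Let $n=|D(A)|$. The scores of the conquerors are now independent. Each is a $\mathrm{Bin}(m-k-n,\frac12)$ variable plus a constant within $2m^{1/3}$ of $n/2$.

A $\mathrm{Bin}(m-1,\frac12)$ variable is a sum of the same form, except with probability $\exp(-\Omega(m^{1/7}))$. By Lemma 1(a), each conqueror therefore reaches $\theta$ with probability $p(1+O(\eta m^{1/3}))$. Hence
$$\Pr[A\text{ is low}\mid\text{these edges}]=e^{-\mu+o(1)}.\tag{1}$$

The expected number of low panels is thus $(1+o(1))\omega$. Given the edges meeting $A$, the tournament $G[D(A)]$ is uniform. So the expected number of low panels whose conquerors have several Copeland winners is $O(\omega\zeta)+o(1)=o(1)$.

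*Two panels.* Condition on all edges meeting a set $F$ of at most $2k+2$ candidates. Let $D$ be a set of size $O(mq)$ determined by these edges. Applying Lemma 1(a) and (b) to $G[\mathcal C\setminus F]$ gives, for $t\in\{\theta_0,\theta\}$,
$$\Pr[\text{all scores in }D\text{ are below }t]\le\big(1-p(t+|F|)\big)^{|D\setminus F|}=e^{-|D|p(t)+o(1)}.\tag{2}$$
Taking $F=A\cup B$ and $D=D(A)\cup D(B)$, we get
$$\Pr[A\text{ and }B\text{ are low}]\le\exp\big(-2\mu+\mu2^{j-k}+o(1)\big).$$

At most a fraction $(k^2/m)^j$ of the panels meet $A$ in $j$ candidates. For $1\le j<k$ we have $\mu2^{j-k}\le\frac23j\log m$, because $2^j/j$ is nondecreasing. So the expected number of pairs of distinct intersecting low panels is
$$O(\omega^2)\sum_{j\ge1}(k^2m^{-1/3})^j=o(1).$$
Since $\mu q=o(1)$, ordered disjoint pairs contribute at most $(1+o(1))\omega^2$. By Chebyshev's inequality, a low panel exists with probability $1-o(1)$. By (2), the expected number of panels of value below $\theta_0$ is at most $Pe^{-2\mu+o(1)}=o(1)$.

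*Uniqueness.* It remains to exclude disjoint panels $A,B$ with a common value $t\in[\theta_0,\theta)$. They would have conquerors $u,u'$ of score $t$. Fix $u,u',t$ and let $F=A\cup B\cup\{u,u'\}$.

The probability that $u$ conquers $A$ and $u'$ conquers $B$ is at most $q^2$. Given the edges inside $F$, Lemma 1(a) bounds the probability of the required scores by $O(\eta^2p^2)$ if $u\ne u'$, and by $O(\eta p)$ if $u=u'$. Given all edges meeting $F$, both panels are low with probability at most $e^{-2\mu+o(1)}$, by (2). Summing over $A,B,t,u,u'$ gives
$$O(\omega^2)\cdot m\eta\cdot(\eta^2\mu^2+\eta q\mu)=o(1).$$

So, with probability $1-o(1)$, the minimum is attained by a single panel $A$, and $\theta_0\le v(A)<\theta$. Finally, $|D(A)|\sim mq$, and Lemma 1(b) gives $N_{\theta_0}\le4mp$ with probability $1-o(1)$. Both quantities are $O(\sqrt m\log m)$. $\square$

### B.2 Proofs for Section 4.4

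The *deficiency* of a random $n$-bit string is its relative entropy from the uniform distribution, that is, $n\log2$ minus its entropy. Besides the chain rule and Pinsker's inequality, we use four standard facts.

- **(F1)** If an independent random set contains each coordinate with probability at most $\rho$, the restriction to that set has expected deficiency at most $\rho$ times that of the string. This is Shearer's inequality (Chung et al. 1986).
- **(F2)** A string of deficiency $\kappa$ can be coupled with a uniform string at expected Hamming distance at most $\sqrt{n\kappa/2}$ (Marton 1986).
- **(F3)** If $U$ has deficiency $\kappa$ and $0\le\phi\le1$, then $\mathbb E\phi(U)\le\kappa+\log\mathbb E_{\rm unif}e^\phi\le\kappa+2\mathbb E_{\rm unif}\phi$. This is the variational bound for relative entropy.
- **(F4)** Consider events that each prescribe one or two values of a uniformly random bijection. Suppose that, for each event, the events sharing a domain or range point with it, itself included, have total probability at most $1/4$. Then some bijection avoids them all. This is the local lemma for random bijections (Lu and Székely 2007).

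We first show that, however a few candidates are singled out, their results against random opponents look uniform.

**Lemma 9.** *Let $G$ be a random tournament that takes each value with probability at most $C2^{-N}$. Let $a_1,\dots,a_t$ be distinct candidates depending arbitrarily on $G$. Let $b_1,\dots,b_n$ be uniformly random distinct other candidates. Put $\kappa=t\log m+\log C$.*

*Then the edges among the $a_i$ have deficiency at most $\kappa$. Given them, the other edges among all the $a_i$ and $b_j$ have expected deficiency at most $\kappa n/(m-t)$.*

*Proof.* Rename $a_i$ as $i$, and give the others the names $t+1,\dots,m$ in uniformly random order. The renamed tournament takes each value with probability at most $C2^{-N}m!/(m-t)!$, so its deficiency is at most $\kappa$. By the chain rule, $\kappa$ bounds both the deficiency inside $[t]$ and the expected conditional deficiency of the remaining edges.

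The conditional law is invariant under permutations of $t+1,\dots,m$. Each remaining edge lies within the union of $[t]$ and a random $n$-set of these names with probability at most $n/(m-t)$. Now apply (F1). $\square$

Let $\mathcal A$ contain at least a fixed positive fraction of all tournaments. Suppose that each $G\in\mathcal A$ comes with distinct *anchors* $a_1,\dots,a_h$ and with a partial tournament $\mathcal X_G\subseteq G$ of exactly $s$ edges. A *sample* $(G,b)$ consists of a uniform $G\in\mathcal A$ and uniformly random distinct non-anchors $b_1,\dots,b_h$.

For two samples $(G,b)$ and $(G',b')$, the *initial matching* sends $a_j$ to $b'_j$ and $b_j$ to $a'_j$. A *conflict* of a matching is an edge of $\mathcal X_G$ whose image is the reverse of an edge of $\mathcal X_{G'}$.

**Lemma 10.** *Suppose $h^2\log m=o(m)$. There is a random experiment that outputs two samples with probability $1-o(1)$, such that:*

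*(a) each value of either sample occurs with at most its probability under the sampling law;*

*(b) $a_i$ beats $b_j$ in $G$ if and only if $b'_i$ beats $a'_j$ in $G'$;*

*(c) the expected number of conflicts of the initial matching is*
$$O\Big(\frac{s}{m^2}\Big(h^{3/2}\sqrt{\log m}+\frac{h^3\log m}{m}\Big)\Big).$$

*Proof.* For a sample, let $Y$ and $U$ be the tournaments on $[h]$ induced by $a$ and by $b$. Let $Z_{ij}$ indicate that $a_i$ beats $b_j$. Let $\nu$ be the law of $(Y,Z,U)$. Let $\nu_0$ be the law in which $Y$ keeps its distribution and $Z,U$ are uniform, all three being independent. By Lemma 9 and Pinsker's inequality, $\nu$ and $\nu_0$ are at total variation distance $o(1)$.

By Lemma 9 and (F2), the law of $Y$ can be coupled with the uniform law at expected distance $O(h^{3/2}\sqrt{\log m})$. Draw two independent copies $(Y,U')$ and $(Y',U)$ of this coupling, and an independent uniform $Z$. Put $Z'_{ji}=1-Z_{ij}$. Both $(Y,Z,U)$ and $(Y',Z',U')$ have law $\nu_0$.

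Treat each triple independently as follows. With probability $\min(1,\nu/\nu_0)$, evaluated at the triple, draw a sample conditioned on inducing that triple. Otherwise give up. We give up with probability $o(1)$, and (a) and (b) hold.

By (b), conflicts occur only within $b$ or within $b'$. By symmetry, consider $b$. Put
$$\phi_{ij}(U)=\Pr[Y'_{ij}\ne U_{ij}\mid U],\qquad\tau_{ij}=\mathbb E_{\rm unif}\,\phi_{ij}.$$
Let $E$ be the event that $b_i$ and $b_j$ are joined in $\mathcal X_G$. Given $U$, the tournament $Y'$ is independent of the first sample. So a conflict at $\{b_i,b_j\}$ has probability at most $\mathbb E[1_E\,\phi_{ij}(U)]$, computed under the sampling law.

A uniform $h$-tuple of distinct candidates avoids the anchors with probability at least $1/2$. At the cost of a factor 2, we may therefore draw $b$ from all candidates. Then $\Pr[E\mid G]=s/N$, so conditioning on $E$ leaves the law of $G$ unchanged.

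Apply Lemma 9 with $b_i,b_j$ as the two distinguished candidates. Given $E$ and $U_{ij}$, the rest of $U$ has expected deficiency $O(h\log m/m)$. Fixing one bit at most doubles the uniform mean of $\phi_{ij}$. By (F3), the conflict has probability at most
$$\frac{2s}{N}\Big(4\tau_{ij}+O\Big(\frac{h\log m}{m}\Big)\Big).$$
Summing over pairs gives (c), since $\sum_{i<j}\tau_{ij}=O(h^{3/2}\sqrt{\log m})$. $\square$

*Proof of Theorem 8.* Suppose that one of the two parts fails. Then, for infinitely many $m$, a fixed positive fraction $\mathcal A$ of the tournaments have $S(G)\ne\mathcal C$ and an outcome support $\mathcal X_G$ of the excluded kind.

We always take a winner as anchor $a_1$ and a loser as anchor $a_2$. In a sample, the probability that $b_1$ wins and $b_2$ loses is at most $1/4+o(1)$. So, with probability at least $3/4-o(1)$, Lemma 10 gives two samples such that
$$b'_1\notin S(G')\quad\text{or}\quad b'_2\in S(G').\tag{3}$$

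It suffices to extend the initial matching of two such samples to a bijection $\pi$ without conflicts. Then $\pi(\mathcal X_G)$ and $\mathcal X_{G'}$ have a common completion. By neutrality its outcome equals both $\pi(S(G))$ and $S(G')$, which contradicts (3).

**Part (a).** Take $h=r+2$ anchors, including the $r$ candidates whose records form $\mathcal X_G$. Extend the initial matching arbitrarily. A pair used by both supports contains some $a_i$ and some $b_j$. By Lemma 10(b), it is not a conflict.

**Part (b).** We may assume $\gamma<1/4$. Pad each $\mathcal X_G$ to exactly $s=\lfloor m^{5/4-\gamma}\rfloor$ edges. Degrees and adjacency refer to these supports, ignoring directions. Set
$$d=s/m,\qquad L=m^{\gamma/10},\qquad g=\lceil dL^2\rceil,\qquad h=\lceil d^2L^5\rceil,\qquad C_0=\lceil10/\gamma\rceil .$$

Remove a vanishing fraction of the tournaments from $\mathcal A$, so that the following holds in all that remain: any prescribed results against at most $C_0$ candidates are attained by at least $2^{-C_0-1}m$ candidates.

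Let $a_3,\dots,a_h$ be the candidates of largest degree other than $a_1,a_2$, in nonincreasing order. Then $\deg a_j\le6s/j$ for all $j$, and every non-anchor has degree at most
$$\Lambda=6s/h\le6m/(dL^5).$$
Since $h=O(m^{1/2-3\gamma/2})$, Lemma 10 applies, and the bound in its part (c) is $o(1)$.

We will twice use the following tail bound. Suppose that events are revealed in order, each with conditional probability at most $\rho$. Suppose that they have fixed weights $w_j\in[0,6/L^2]$ with $\rho\sum_jw_j=o(1/L)$. Then
$$\Pr[\text{the events that occur have total weight above }1/L]\le e^{-\Omega(L)}.\tag{4}$$
This follows from Markov's inequality for the exponential moment at $L^2/6$, using $e^x\le1+2x$ on $[0,1]$.

*Step 1: choosing the samples.* A sample has the following properties with probability $1-o(1)$.

1. $\sum_{j\le h}\deg b_j\le Ldh$ and $\sum_{j\le g}\deg b_j\le Ldg\le h$. This is Markov's inequality, as $\mathbb E\deg b_j\le3d$.
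2. Every non-anchor is adjacent to at most $C_0$ of $b_1,\dots,b_g$. For one non-anchor, this fails with probability at most $(2g\Lambda/m)^{C_0}=O(m^{-3})$.
3. For every non-anchor, the sum of $6s/j$ over its neighbors $b_j$ with $j>g$ is at most $m/L$. This follows from (4) with $w_j=6d/j$ and $\rho=2\Lambda/m$.

By Lemma 10, we can fix two samples that both have these properties, satisfy (3), and have no conflict in the initial matching.

*Step 2: matching the neighbors of $b_1,\dots,b_g$.* Call a candidate of $G$ *tied* if it is unmatched after Step 1 and adjacent to one of $b_1,\dots,b_g$. Define tied candidates of $G'$ likewise. By property 1, there are at most $h$ on each side.

Process all tied candidates in a fixed order. Give each a *partner* on the other side, chosen uniformly among the candidates that are unmatched, are not tied, have degree at most $dL$, and create no conflict.

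For an unmatched candidate $y$ of $G$, define its *load* as the sum of $\deg\pi(z)$ over its matched neighbors $z\notin\{b_1,\dots,b_g\}$. Define loads in $G'$ symmetrically. The load bounds the number of images of $y$ that would create a conflict with those neighbors. It has three contributions.

- Neighbors whose image is some $b'_j$ or a partner contribute at most $2Ldh\le m/L$, by property 1 and the degree bound on partners.
- Neighbors $b_j$ with $j>g$ contribute at most $m/L$, by property 3.
- The rest comes from neighbors that are partners of tied candidates of $G'$.

Stop the process if the third contribution ever exceeds $m/L$ for a candidate on either side. Until then, all loads are at most $3m/L$.

Consider a tied candidate $y$ of $G$ at its turn. By property 2, it has at most $C_0$ neighbors among $b_1,\dots,b_g$. At least $2^{-C_0-1}m$ candidates of $G'$ have the corresponding results against the images of these neighbors. Of them, at most $3m/L$ create another conflict, at most $2m/L$ have degree above $dL$, and $O(h)$ are matched or tied. So at least $2^{-C_0-2}m$ partners are available. The same holds on the other side.

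Each partner is therefore adjacent to a given non-anchor with conditional probability $O(\Lambda/m)$. Apply (4) with weights $\deg(z)/m$ for the tied candidates $z$ of one side. These weights are at most $6/L^2$ and sum to at most $2d$. By a union bound, the process stops early with probability $o(1)$. Fix a run in which it does not.

*Step 3: matching the rest.* Each side now has $n\ge m-4h$ unmatched candidates. None is tied, and each has load at most $3m/L$. Match them by a uniformly random bijection, and consider two kinds of bad events:

- $\pi(y)=y'$, where this creates a conflict with a previously matched candidate;
- $\pi(y)=y'$ and $\pi(z)=z'$, where $y,z$ are adjacent in $\mathcal X_G$ and $y',z'$ are adjacent in $\mathcal X_{G'}$.

The bad events involving any one candidate, on either side, have total probability at most
$$\frac{3m}{Ln}+\frac{2s\Lambda}{n(n-1)}=O(1/L).$$
Each event involves at most four candidates, so (F4) gives a bijection that avoids them all. The resulting $\pi$ has no conflict, which completes the proof. $\square$
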